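\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Covert Communication over Additive Noise Channels\\ with Heavy-Tailed Bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study covert communication when the additive noise is non-Gaussian and also has memory. The receiver and the eavesdropper see the same output, and the secret key is unlimited. Our main model is white Gaussian noise plus a Poisson stream of interference bursts. The burst durations have finite mean, and the waveforms are stationary and ergodic, with zero mean, finite fourth moment, and positive information rate through the noise. We prove that the square-root law holds if, and only if, the duration has finite variance. When its tail is regularly varying with index $-\alpha$, $1<\alpha<2$, the number of nats that can be sent covertly in $n$ channel uses is $n^{1/\alpha+o(1)}$. We determine the exact dominant term at vanishing error probability. Its constant is the value of a variational problem for a Poisson process, which we evaluate asymptotically for small and large divergence budgets. We also find the dominant term in the boundary case $\alpha=2$. A converse that applies to any noise with densities further shows that $\sqrt2$ is the largest square-root scaling constant of log-concave noise, whatever its memory.
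\end{abstract}

\section{Introduction}
Communication is called covert when an eavesdropper cannot reliably tell whether it is taking place. On the additive white Gaussian noise (AWGN) channel, the number of nats that can be sent covertly in $n$ channel uses grows like $\sqrt n$ \cite{bash}. This is the \emph{square-root law}, and its scaling constant $L$ is known for AWGN and discrete memoryless channels \cite{wwz,bloch}.

Bouette, Luzzi, and Wang \cite{blw} examined two separate departures from AWGN. Gaussian noise with any invertible covariance matrix has $L=1$. Memoryless generalized Gaussian noise of shape $p$ has $L\le\sqrt{2/p}$, with equality for $p\le1$. In \cite{blw2} they showed, under integrability assumptions, that memoryless noise with density $f$ satisfies $L^2\le2\,\var(\ln f(Z))$. None of these channels allows growth faster than $\sqrt n$. Well-known ways to obtain faster growth make the eavesdropper uncertain about the noise power \cite{lee}, a jammer \cite{sobers}, or the transmission time \cite{timing}.

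Here we ask what happens when the two departures of \cite{blw} occur together. A basic example is impulsive noise, made of emissions that start at Poisson times and last for a random duration $T$ \cite{middleton}. Durations of infinite variance are of particular interest because they are observed in network traffic \cite{willinger,mikosch}. For the bursty noise of Section~\ref{sec:bursty}, and a divergence budget $\delta$, we prove the following.
\begin{itemize}
\item The square-root law holds if, and only if, $\E[T^2]<\infty$ (Theorem~\ref{thm:iff}). Thus it can fail for stationary, ergodic, uncorrelated noise whose distribution the eavesdropper knows exactly.
\item Let bursts arrive at rate $\lambda$, and let $c>0$ be the information rate of a burst waveform through the noise. If $\PP\{T>x\}\sim x^{-\alpha}$, then at vanishing error probability the dominant term of the maximum message length is
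\begin{equation*}
c\,\Lambda_\alpha(\delta)(\lambda n)^{1/\alpha}\quad(1<\alpha<2),\qquad\quad c\sqrt{2\delta\lambda n\ln n}\quad(\alpha=2).
\end{equation*}
Theorem~\ref{thm:main} covers every $T$ of infinite variance in the domain of attraction of a stable law of index $\alpha\in(1,2]$.
\item For $1<\alpha<2$, the constant $\Lambda_\alpha(\delta)$ depends only on $\alpha$ and $\delta$. It is asymptotic to $(4\delta/(2-\alpha))^{1/\alpha}$ as $\delta\downarrow0$ and to $e^{\delta/\alpha}$ as $\delta\to\infty$ (Theorem~\ref{thm:constant}).
\end{itemize}

Our codes transmit counterfeit bursts, an idea related to packet insertion in Poisson traffic \cite{soltani}. The infinite divisibility of the noise plays the part that self-decomposability plays in \cite{blw}. The main work is to prove that no other signals do better. For $\alpha<2$, we show that the accumulated information content of the noise converges to a stable L\'evy process, as the accumulated traffic does in \cite{mikosch}. Any covert input adds an independent nondecreasing process to this limit. Reliability bounds the total increase from below, and covertness forces all of it to occur in jumps. These jumps can then be reproduced by counterfeit bursts.

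Section~\ref{sec:setup} fixes the setup, and Section~\ref{sec:general} gives a converse for arbitrary noise with densities. Sections~\ref{sec:bursty} and~\ref{sec:heavy} treat bursty noise. Section~\ref{sec:future} lists what remains open.

\section{General Setup}\label{sec:setup}
We use the setting of \cite{blw}. The channel is
\begin{equation}
Y_i=X_i+Z_i,\qquad i\in[n]\triangleq\{1,\dots,n\},
\end{equation}
with unconstrained real inputs. A secret key of unlimited length selects an encoder and a decoder for a message that is uniform over $M$ values. The message, the key, and the noise are independent. The eavesdropper observes $Y^n$ and does not know the key. The covertness requirement is
\begin{equation}\label{eq:covert}
\D(Y^n\|Z^n)\le\delta,
\end{equation}
where $\D(\cdot\|\cdot)$ applied to random objects means the Kullback-Leibler divergence between their laws, and the law of $Y^n$ is averaged over message and key. For $\delta>0$ and $0<\epsilon<1$, let $K_n(\delta,\epsilon)$ be the supremum of $\ln M$ under \eqref{eq:covert} when the average error probability is at most $\epsilon$, and put
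\begin{equation}
L\triangleq\lim_{\epsilon\downarrow0}\varliminf_{n\to\infty}\frac{K_n(\delta,\epsilon)}{\sqrt{n\delta}}.
\end{equation}
We assume that $Z^n$ has a density $f_n$ and call $\imath_n\triangleq-\ln f_n$ its \emph{information content}. Mutual information is denoted by $\MI$, and $o_P$, $O_P$ denote orders in probability.

We use standard properties of divergence \cite{pw}: data processing, convexity, joint lower semicontinuity under weak convergence, continuity along increasing $\sigma$-fields, and the Donsker-Varadhan inequality $\D(Q\|P)\ge\E_Q[F]-\ln\E_P[e^F]$. For any event $E$, with $H_{\rm b}$ the binary entropy function,
\begin{equation}\label{eq:event}
Q(E)\ln\frac1{P(E)}\le\D(Q\|P)+H_{\rm b}(Q(E)).
\end{equation}
Hence, under \eqref{eq:covert}, a sequence of statistics that is tight when evaluated at $Z^n$ is also tight at $Y^n$. Finally, if $W$ has density $p$ and $q$ is another probability density, then Markov's inequality gives
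\begin{equation}\label{eq:llr}
\PP\Big\{\ln\frac{p(W)}{q(W)}\le-\gamma\Big\}\le e^{-\gamma},\qquad\text{so that}\qquad \E\Big|\ln\frac{p(W)}{q(W)}\Big|\le\D(p\|q)+2.
\end{equation}

\section{Arbitrary Noise With Memory}\label{sec:general}
The message length is always limited by the fluctuations of the information content.

\begin{theorem}\label{thm:general}
Let $s_n\to\infty$ and $b_n\in\R$ be such that $W_n\triangleq(\imath_n(Z^n)-b_n)/s_n$ is tight.
\begin{enumerate}
\item For all $\delta$ and $\epsilon$, $K_n(\delta,\epsilon)=O(s_n)$. If $W_n\to0$ in probability, then $K_n(\delta,\epsilon)=o(s_n)$.
\item If every subsequential limit $W$ of $W_n$ satisfies $\E[e^{\theta W}]\le e^{\theta^2/2}$ for all $\theta\in\R$, then
\begin{equation}\label{eq:general}
\lim_{\epsilon\downarrow0}\varlimsup_{n\to\infty}\frac{K_n(\delta,\epsilon)}{s_n}\le\sqrt{2\delta}.
\end{equation}
\end{enumerate}
\end{theorem}

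The proof uses a known form of the Verd\'u-Han bound \cite{verduhan,hayashi}.

\begin{lemma}\label{lem:vh}
For any random code with error probability at most $\epsilon$, any probability density $e^{-U}$ on $\R^n$, and any $\gamma>0$,
\begin{equation}
\PP\{U(Y^n)-\imath_n(Z^n)\le\ln M-\gamma\}\le\epsilon+e^{-\gamma}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix the key. For the codeword $x$, the event is the set of $y$ with $f_n(y-x)\le Me^{-\gamma}e^{-U(y)}$. Integrate over the disjoint decoding regions and average over the messages. The event occurs together with correct decoding with probability at most $e^{-\gamma}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Put $W_n'=(\imath_n(Y^n)-b_n)/s_n$ and take $U=\imath_n$ in Lemma~\ref{lem:vh}.

For 1), let $q=e^{-\gamma}=(1-\epsilon)/2$. Choose $\eta<q/2$ with $(q/2)\ln(1/\eta)>\delta+\ln2$, and $\kappa$ with $\PP\{|W_n|>\kappa\}\le\eta$ for large $n$. If $\ln M\ge2\kappa s_n+\gamma$, the lemma gives $\PP\{W_n'>\kappa\}\ge q/2$, which contradicts \eqref{eq:event}. When $W_n\to0$, any $\kappa>0$ will do.

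For 2), suppose that the left-hand side of \eqref{eq:general} exceeds $r>0$. Along a subsequence there are covert codes with $\ln M\ge rs_n$ and vanishing error probability. By tightness we may assume that $(W_n,W_n')$ converges in law to some $(W,W')$. Then $\D(W'\|W)\le\delta$, and the lemma with $\gamma=\sqrt{s_n}$ gives $W'\ge W+r$ almost surely. The assumption on $W$ implies $\E[W]=0$, so $\delta\ge r\E[W']-\ln\E[e^{rW}]\ge r^2/2$.
\end{IEEEproof}

\begin{corollary}
If the noise is stationary and ergodic, with finite variance and finite differential entropy rate, then $K_n(\delta,\epsilon)=o(n)$. If every $f_n$ is log-concave, with or without stationarity, then $L\le\sqrt2$, and this constant is attained.
\end{corollary}
\begin{IEEEproof}
In the first case, Barron's theorem \cite{barron} states that $\imath_n(Z^n)/n$ converges in $L^1$ to the entropy rate. Apply 1) with $s_n=n$. In the second case, \cite[Theorem~4.1]{fmw} states that
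$\ln\E\,e^{\beta(\imath_n(Z^n)-\E\imath_n(Z^n))}\le n(-\beta-\ln(1-\beta))$ for $\beta<1$. Take $\beta=\theta/\sqrt n$ and apply Fatou's lemma and 2). Memoryless Laplace noise has $L=\sqrt2$ by \cite[Theorem~3]{blw}.
\end{IEEEproof}

For memoryless noise, Theorem~\ref{thm:general} and the central limit theorem recover the upper bound of \cite{blw2}, assuming only that $\ln f(Z)$ has finite variance.

\section{Bursty Noise}\label{sec:bursty}
Fix $\lambda>0$ and a positive integer random variable $T$ with $\E[T]<\infty$. Let $\xi=(\xi_1,\xi_2,\dots)$ be stationary and ergodic with $\E[\xi_1]=0$ and $\E[\xi_1^4]<\infty$. At each time $s\in\mathbb Z$, a Poisson number of bursts with mean $\lambda$ is started. Each burst $b$ gets a duration $\ell_b$ distributed as $T$ and a waveform distributed as $\xi$, all these choices being independent. Its signal $v_b$ consists of the first $\ell_b$ samples of the waveform on $I_b=\{s,\dots,s+\ell_b-1\}$ and is zero elsewhere. The bursts form a Poisson process, whose intensity measure we denote by $\mu$. The noise is
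\begin{equation}\label{eq:noise}
Z=G+V,\qquad V=\sum_bv_b,
\end{equation}
where $G$ is an independent sequence of i.i.d.\ $\mathcal N(0,1)$ variables.

The process $Z$ has finite fourth moments. It is a shift-equivariant function of an i.i.d.\ sequence, hence mixing, so $Z+\xi$ is ergodic when $\xi$ is independent of $Z$. Let $\imath_n'$ be the information content of $Z^n+\xi^n$, and let $h$ and $h'$ be the differential entropy rates of $Z$ and $Z+\xi$. Both are finite, and by \cite{barron},
\begin{equation}\label{eq:smb}
\imath_n(Z^n)/n\to h,\qquad\imath_n'(Z^n+\xi^n)/n\to h'\qquad\text{in }L^1.
\end{equation}
As part of the model, we assume that
\begin{equation}
c\triangleq h'-h=\lim_{n\to\infty}\frac1n\MI(\xi^n;\xi^n+Z^n)>0.
\end{equation}
This holds for every nonzero i.i.d.\ waveform, since then $c\ge\MI(\xi_1;\xi_1+Z_1)$. If $\xi$ is i.i.d.\ Gaussian, the $Z_i$ are uncorrelated and have Middleton's Class~A distribution \cite{middleton}.

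\begin{theorem}\label{thm:iff}
Consider the noise \eqref{eq:noise}, any $\delta>0$, and any $0<\epsilon<1$. If $\E[T^2]<\infty$, then $K_n(\delta,\epsilon)=\Theta(\sqrt n)$ and $0<L<\infty$. If $\E[T^2]=\infty$, then $K_n(\delta,\epsilon)/\sqrt n\to\infty$.
\end{theorem}

We first develop some tools, which also serve in Section~\ref{sec:heavy}. Below, $C$ denotes constants that depend only on the law of the noise, signals are restricted to the time interval under consideration, and
\begin{equation}
m(x)\triangleq\E[T^2;T\le x].
\end{equation}

\subsection{The information content of a burst}
For a square-integrable function $F$ of $G^n$ and the bursts, smooth in $G^n$, let $\partial_bF$ be the change in $F$ when the burst $b$ is added. The Gaussian and Poisson \cite[Chapter~18]{lastpenrose} Poincar\'e inequalities combine by tensorization into
\begin{equation}\label{eq:poincare}
\var(F)\le\E\|\nabla_GF\|^2+\int\E[(\partial_bF)^2]\,\mu(\dd b).
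\end{equation}
We shall use that, for each $\ell$,
\begin{equation}\label{eq:count}
\sum_{s\in\mathbb Z}\big|\{s,\dots,s+\ell-1\}\cap[n]\big|^2\le n\ell^2.
\end{equation}
The gradient bound in the next lemma is of the kind used in \cite{wasserstein}.

\begin{lemma}\label{lem:smooth}
We have $\nabla\imath_n(y)=\E[G^n|Z^n=y]$ and $\|\nabla\imath_n(y)\|^2\le\|y\|^2+Cn$. Moreover,
\begin{equation}\label{eq:semi}
\langle\nabla\imath_n(y+v),v\rangle-\tfrac12\|v\|^2\le\imath_n(y+v)-\imath_n(y)\le\langle\nabla\imath_n(y),v\rangle+\tfrac12\|v\|^2.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $f_n(y)=(2\pi)^{-n/2}\E[e^{-R/2}]$ with $R=\|y-V^n\|^2$. Differentiation gives the gradient and shows that the Hessian of $\imath_n$ is the identity minus a covariance matrix. This yields \eqref{eq:semi}. Since $R$ and $e^{-R/2}$ are negatively correlated, $\|\nabla\imath_n(y)\|^2\le\E[Re^{-R/2}]/\E[e^{-R/2}]\le\E[R]=\|y\|^2+n\E[V_1^2]$.
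\end{IEEEproof}

\begin{lemma}\label{lem:dep}
If $I$ is an interval of length $\ell$ and $J$ is a finite set disjoint from $I$, then
\begin{equation}
\MI(Z_I;Z_J)\le\rho(\ell)\triangleq\lambda\E[\xi_1^2]\sum_{k=1}^\ell\E[(T-k)^+]=o(\ell).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $V'$ be the sum of the bursts that meet $I$ but are not contained in it. Then $Z_I-V_I'$ is independent of $(V_I',Z_J)$, so $\MI(Z_I;Z_J)\le\MI(V_I';V_I'+G_I)\le\frac12\E\|V_I'\|^2$. A burst contributing to $V_i'$ covers both $i$ and one of the two neighbors of $I$. The mean number of bursts covering two given times at distance $k$ is $\lambda\E[(T-k)^+]$, which tends to zero as $k\to\infty$.
\end{IEEEproof}

The next lemma says that a long burst adds about $c$ nats per sample to the information content.

\begin{lemma}\label{lem:inc}
For an interval $I\subseteq[n]$ of length $\ell$, let $v$ be an independent copy of $\xi^\ell$ placed on $I$. Define
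\begin{equation}
g(\ell)=\sup_{n,I}\ \ell^{-2}\,\E\big[(\imath_n(Z^n+v)-\imath_n(Z^n)-c\ell)^2\big].
\end{equation}
Then $g$ is bounded, and $g(\ell)\to0$ as $\ell\to\infty$ through the values satisfying $\PP\{T=\ell\}\ge\ell^{-4}$.
\end{lemma}
\begin{IEEEproof}
Let $J=[n]\setminus I$ and $Z'=Z^n+v$. The increment $\imath_n(Z')-\imath_n(Z^n)$ equals $u(Z_I')-u(Z_I)$, where by Jensen's inequality
\begin{equation*}
0\le u(y)\triangleq-\ln\E\big[e^{-\|y-V_I\|^2/2}\,\big|\,Z_J\big]\le\|y\|^2+\E\big[\|V_I\|^2\,\big|\,Z_J\big].
\end{equation*}
Its absolute value is thus at most $\|Z_I'\|^2+\|Z_I\|^2+\E[\|V_I\|^2|Z_J]$. After division by $\ell$, each term is an average of square-integrable variables with a fixed law, or a conditional expectation of such an average. The squared increments divided by $\ell^2$ are therefore uniformly integrable over all $n$ and $I$. So $g$ is bounded, and it suffices to prove uniform convergence in $L^1$.

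Let $f'$ be the density of $Z'$. Let $R_1$ and $R_2$ be the information densities of the pairs $(Z_I,Z_J)$ and $(Z_I',Z_J)$. Then
\begin{equation}\label{eq:split}
\imath_n(Z')-\imath_n(Z^n)=\imath_\ell'(Z_I')-\imath_\ell(Z_I)+R_1-R_2+\ln\frac{f'(Z')}{f_n(Z')}.
\end{equation}
By \eqref{eq:llr}, data processing, and Lemma~\ref{lem:dep}, $\E|R_1|$ and $\E|R_2|$ are at most $\rho(\ell)+2$. For a Poisson variable $N$ of mean $p$,
\begin{equation}\label{eq:plusone}
\D(N+1\|N)=\E\ln\frac{N+1}p\le\ln\Big(1+\frac1p\Big).
\end{equation}
The number of bursts with $I_b=I$ is Poisson with mean $\lambda\PP\{T=\ell\}\ge\lambda\ell^{-4}$, and $Z'$ is obtained by increasing this number by one. Hence $\D(Z'\|Z^n)=O(\ln\ell)$, and the last term of \eqref{eq:split} is $O(\ln\ell)$ in $L^1$. Now apply \eqref{eq:smb}.
\end{IEEEproof}

\subsection{Coding with counterfeit bursts}
A \emph{configuration} is a multiset in $(0,\infty)$ with finitely many points above each positive level. We write $+$ for the union of configurations, $\#\Xi$ for the number of points of $\Xi$, and $\Sigma(\Xi)$ for their sum. The durations of the bursts that start in $[n]$ form a Poisson configuration $\Pi_n$ with intensity $n\lambda\PP\{T\in\cdot\}$.

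\begin{lemma}\label{lem:code}
Let $\Xi_n$ be finite random configurations of integers, independent of $\Pi_n$, with $\D(\Pi_n+\Xi_n\|\Pi_n)\le\delta$ for large $n$. Suppose that all points of $\Xi_n$ are at least $u_n\to\infty$, and that $\#\Xi_n\cdot\max\Xi_n=o_P(n)$, where $\max\emptyset=0$. If $r_n\to\infty$ and $\varlimsup\PP\{\Sigma(\Xi_n)<r_n\}<\epsilon$, then $\varliminf K_n(\delta,\epsilon)/r_n\ge c$.
\end{lemma}
\begin{IEEEproof}
The key selects $\Xi_n$ and, for each of its points, a counterfeit burst of that duration with an independent uniform starting time in $[n]$. For each message and each counterfeit burst it also selects an independent copy of $\xi$. The codeword is the sum of the resulting signals. One Markov kernel maps $\Pi_n$ to $Z^n$ and $\Pi_n+\Xi_n$ to $Y^n$: attach starting times and waveforms, then add $G$ and the earlier bursts. Hence \eqref{eq:covert} holds.

Call a counterfeit burst \emph{clean} if it lies in $[n]$ and meets no other counterfeit burst. Given $\Xi_n$, each fails to be clean with probability at most $2\,\#\Xi_n\max\Xi_n/n$. So the clean bursts have total duration $(1-o_P(1))\Sigma(\Xi_n)$. The receiver gives the codeword $x$ the score
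\begin{equation*}
\sum_{b\text{ clean}}\big(\imath'_{\ell_b}(Y_{I_b})-\imath_{\ell_b}(Y_{I_b}-x_{I_b})\big).
\end{equation*}
Condition on the durations and starting times. By \eqref{eq:smb} and Markov's inequality, the transmitted codeword scores $(c+o_P(1))\Sigma(\Xi_n)$. For any other codeword, the waveforms are independent of each other and of $Y^n$. Since $\E[f_\ell(y-\xi^\ell)]=e^{-\imath_\ell'(y)}$, the exponential of its score has mean one. For small $\eta>0$, use the threshold $(c-\eta)r_n$ and $M=\lceil e^{(c-2\eta)r_n}\rceil$. The union bound gives an error probability of at most $\PP\{\Sigma(\Xi_n)<r_n\}+o(1)$.
\end{IEEEproof}

\begin{lemma}\label{lem:poisson}
Suppose $\E[T^2]=\infty$, $t_n\to\infty$, and $t_n^2=o(n\,m(t_n))$. Then $K_n(\delta,\epsilon)\ge(c-o(1))\sqrt{2\delta n\lambda\,m(t_n)}$.
\end{lemma}
\begin{IEEEproof}
Let $u_n\to\infty$ so slowly that $m_n\triangleq m(t_n)-m(u_n)\sim m(t_n)$. Put $\theta_n=\sqrt{2\delta/(n\lambda m_n)}$, so that $\theta_nt_n\to0$. Let $\Xi_n$ be Poisson with intensity $\theta_n\ell\,n\lambda\PP\{T=\ell\}$ on $u_n<\ell\le t_n$. Then
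\begin{equation*}
\D(\Pi_n+\Xi_n\|\Pi_n)=n\lambda\,\E\big[(1+\theta_nT)\ln(1+\theta_nT)-\theta_nT;\,u_n<T\le t_n\big]\le\tfrac12n\lambda\theta_n^2m_n=\delta.
\end{equation*}
The sum $\Sigma(\Xi_n)$ has mean $2\delta/\theta_n$ and variance at most $t_n$ times its mean, so it equals $(1+o_P(1))\sqrt{2\delta n\lambda m_n}$. Also $t_n\E[\#\Xi_n]\le\theta_nt_nn\lambda\E[T]=o(n)$. Apply Lemma~\ref{lem:code}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:iff}]
If $\E[T^2]=\infty$, take $t_n=\sqrt n$ in Lemma~\ref{lem:poisson}.

Now let $\E[T^2]<\infty$. Lemma~\ref{lem:smooth} gives $\E\|\nabla\imath_n(Z^n)\|^2\le n$. By \eqref{eq:poincare}, \eqref{eq:count}, and the boundedness of $g$, we get $\var(\imath_n(Z^n))\le n+Cn\E[T^2]$. Theorem~\ref{thm:general} then yields $K_n=O(\sqrt n)$.

For the lower bound we use Gaussian codewords with a noise-independent decoding metric, as in \cite{lapidoth}. Let their entries be i.i.d.\ $\mathcal N(0,p)$ with $p=2\sqrt{\delta/n}$. Then $\D(Y^n\|Z^n)\le\D(X^n+G^n\|G^n)\le np^2/4=\delta$. With $\sigma^2=\E[Z_1^2]$, we have $\langle X^n,Y^n\rangle=np(1+o_P(1))$ and $\|Y^n\|^2=n\sigma^2(1+o_P(1))$. Given $Y^n$, its inner product with any other codeword is $\mathcal N(0,p\|Y^n\|^2)$. Thresholding the inner product just below $np$ achieves $\ln M=(1-o(1))np/(2\sigma^2)$, so $L\ge1/\sigma^2$.
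\end{IEEEproof}

\section{Heavy-Tailed Bursts}\label{sec:heavy}
We keep the noise \eqref{eq:noise} and make one of the following assumptions, each of which defines a scale $a_n\to\infty$.
\begin{itemize}
\item \emph{Case $1<\alpha<2$:} $\PP\{T>x\}$ is regularly varying with index $-\alpha$, and $n\lambda\PP\{T>a_n\}\to1$.
\item \emph{Case $\alpha=2$:} $m(x)$ is slowly varying and unbounded, and $n\lambda\,m(a_n)/a_n^2\to1$.
\end{itemize}

\begin{definition}
For $1<\alpha<2$, let $\Pi$ be a Poisson configuration with intensity $\nu(\dd x)=\alpha x^{-\alpha-1}\dd x$. Define $\Lambda_\alpha(\delta)$ as the supremum of all $r$ for which some random configuration $\Xi$, independent of $\Pi$, satisfies
\begin{equation}\label{eq:Lambda}
\Sigma(\Xi)\ge r\ \text{ almost surely},\qquad\D(\Pi+\Xi\|\Pi)\le\delta.
\end{equation}
Also put $\Lambda_2(\delta)=\sqrt{2\delta}$.
\end{definition}

\begin{theorem}\label{thm:main}
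In both cases above, for every $\delta>0$,
\begin{equation}
\lim_{\epsilon\downarrow0}\varliminf_{n\to\infty}\frac{K_n(\delta,\epsilon)}{a_n}=\lim_{\epsilon\downarrow0}\varlimsup_{n\to\infty}\frac{K_n(\delta,\epsilon)}{a_n}=c\,\Lambda_\alpha(\delta).
\end{equation}
\end{theorem}

We recall some classical facts on regular variation and domains of attraction \cite{bgt}, \cite[Chapter~XVII]{feller}. The sequence $a_n$ is regularly varying with index $1/\alpha$, and $n=o(a_n^2)$. For each fixed $\kappa>0$, we have $n\,m(\kappa a_n)=O(a_n^2)$, and $n\lambda\PP\{T>\kappa a_n\}$ tends to $\kappa^{-\alpha}$ if $\alpha<2$ and to $0$ if $\alpha=2$. In the sense of finite-dimensional distributions,
\begin{equation}\label{eq:stable}
a_n^{-1}\big(\Sigma(\Pi_{\lfloor nt\rfloor})-nt\lambda\E[T]\big)\ \Rightarrow\ S(t),\qquad0\le t\le1.
\end{equation}
Here $S$ is standard Brownian motion if $\alpha=2$. If $\alpha<2$, it is the centered stable L\'evy process with L\'evy measure $\nu$. Its jump sizes on $[0,1]$ then form $\Pi$, and by the L\'evy-It\^o decomposition \cite{sato}, $S(1)=\Gamma(\Pi)$ almost surely, where
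\begin{equation}\label{eq:Gamma}
\Gamma(\pi)\triangleq\varliminf_{k\to\infty}\bigg(\sum_{x\in\pi,\ x>1/k}x-\int_{1/k}^\infty x\,\nu(\dd x)\bigg).
\end{equation}
Note that $\Gamma(\Pi+\Xi)=\Gamma(\Pi)+\Sigma(\Xi)$.

\subsection{An upper bound}
Let $\mathcal E_t$ be the event that no burst longer than $t$ meets $[n]$. Then
\begin{equation}\label{eq:Et}
\PP(\mathcal E_t^{\rm c})\le n\lambda\PP\{T>t\}+\lambda\E[T;T>t],\qquad\text{so}\qquad\lim_{\kappa\to\infty}\varliminf_{n\to\infty}\PP(\mathcal E_{\kappa a_n})=1.
\end{equation}
Given $\mathcal E_t$, the bursts meeting $[n]$ are Poisson with $\mu$ restricted to durations at most $t$, so \eqref{eq:poincare} applies with this restricted intensity. When $\PP(\mathcal E_t)\ge1/2$, the conditioning at most doubles the mean of any nonnegative variable.

We need two lemmas. The first describes the information content of the noise, and the second describes how an arbitrary input changes it.

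\begin{lemma}\label{lem:linear}
There are constants $b_n$ such that $\imath_n(Z^n)=b_n+c\,\Sigma(\Pi_n)+o_P(a_n)$.
\end{lemma}
\begin{IEEEproof}
Let $F=\imath_n(Z^n)-c\,\Sigma(\Pi_n)$ and $t=\kappa a_n$, with $\kappa$ large and fixed. Apply \eqref{eq:poincare} given $\mathcal E_t$. The gradient term is at most $2n$. Bursts contained in $[n]$ contribute at most $2n\lambda\E[g(T)T^2;T\le t]$. This is $o(n\,m(t))$ by Lemma~\ref{lem:inc}, because $m(t)\to\infty$ and the values with $\PP\{T=\ell\}<\ell^{-4}$ contribute a bounded amount to $m(t)$. For each $\ell$, at most $2\ell$ starting times give a burst that meets $[n]$ without being contained in it. Such bursts contribute at most $C\E[T^3;T\le t]\le Ct\,m(t)=o(n\,m(t))$. Thus $\var(F|\mathcal E_t)=o(a_n^2)$ for every large $\kappa$. By \eqref{eq:Et}, the claim holds with $b_n$ a median of $F$.
\end{IEEEproof}

For $\alpha=2$, the upper bound in Theorem~\ref{thm:main} now follows from \eqref{eq:stable} and Theorem~\ref{thm:general} with $s_n=ca_n$. In the remainder of this subsection, $1<\alpha<2$.

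Let $B=\lceil a_n\ln n\rceil=o(n)$. Partition $[n]$ into consecutive blocks $J_1,J_2,\dots$ with lengths between $B$ and $2B$. Their number is at most $n/B=o(a_n)$. We write $z_{(j)}$ for the restriction of a vector $z$ to $J_j$ and drop the block length from $\imath$. For deterministic $x\in\R^n$, define
\begin{equation}
\Delta_j(x)=\imath(x_{(j)}+Z_{(j)})-\imath(Z_{(j)}),\qquad d_j(x)=\E[\Delta_j(x)]=\D(x_{(j)}+Z_{(j)}\|Z_{(j)}).
\end{equation}
By Lemma~\ref{lem:smooth}, $0\le d_j(x)\le\|x_{(j)}\|^2/2$.

\begin{lemma}\label{lem:additive}
Fix $\kappa>0$. Uniformly over all $x$ with $\|x\|^2\le\kappa a_n$ and all sets $\mathcal J$ of block indices,
\begin{equation}\label{eq:additive}
\sum_{j\in\mathcal J}\big(\Delta_j(x)-d_j(x)\big)=o_P(a_n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\bar\Delta_j=\Delta_j(x)-d_j(x)$ and $e_j=1+\|x_{(j)}\|^2$, so that $\sum_je_j=O(a_n)$.

\emph{Third moment.} By Lemma~\ref{lem:smooth}, $\Delta_j(x)\le\E[\langle G_{(j)},x_{(j)}\rangle|Z_{(j)}]+\|x_{(j)}\|^2/2$. By \eqref{eq:llr}, $\PP\{\Delta_j(x)\le-\gamma\}\le e^{-\gamma}$. Hence
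\begin{equation}\label{eq:third}
\E|\bar\Delta_j|^3\le Ce_j^3.
\end{equation}

\emph{First moment.} We claim that, uniformly,
\begin{equation}\label{eq:first}
\E|\bar\Delta_j|=o(a_n).
\end{equation}
Work on one block and omit its index. It suffices to show that, whenever $\|x\|^2\le B$, the variable $\imath(x+Z)$ is within $o(a_n)$ of a constant in $L^1$, uniformly in $x$. Let $\tau=B^{1/4}$, and let $Z'$ be the noise with all bursts longer than $\tau$ removed. Then $\E\|Z-Z'\|^2\le CB\,\E[T;T>\tau]$. The gradient bound of Lemma~\ref{lem:smooth} and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:remove}
\E|\imath(x+Z)-\imath(x+Z')|\le CB\sqrt{\E[T;T>\tau]}=B^{1-(\alpha-1)/8+o(1)}=o(a_n).
\end{equation}
Next put $F=\imath(x+Z')$, $H=\nabla\imath(x+Z')$, and $H^b=\nabla\imath(x+Z'+v_b)$. By Lemma~\ref{lem:smooth}, $\E\|H\|^4\le CB^2$ and
\begin{equation}\label{eq:threeterms}
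(\partial_bF)^2\le2\|v_b\|^2\|H_{I_b}\|^2+2\|v_b\|^2\|H^b_{I_b}\|^2+\tfrac12\|v_b\|^4.
\end{equation}
Let $R_i$ be the sum of $\|v_b\|^2$ over the bursts of $Z'$ that cover $i$. Then $\E[R_i]\le C\tau$ and $\E[R_i^2]\le C\tau^2$. Take expectations in \eqref{eq:threeterms} and integrate over the bursts with $\ell_b\le\tau$. The first term gives $2\sum_i\E[H_i^2]\E[R_i]\le CB\tau$, and the third gives at most $CB\tau^2$. For the second we use Mecke's formula \cite[Chapter~4]{lastpenrose}: a Poisson process $\Phi$ with intensity $\mu$ satisfies $\int\E[\psi(b,\Phi+b)]\mu(\dd b)=\E\sum_{b\in\Phi}\psi(b,\Phi)$ for $\psi\ge0$. The second term therefore gives
\begin{equation*}
2\,\E\sum_iH_i^2R_i\le2\big(\E\|H\|^4\big)^{1/2}\Big(\sum_i\E[R_i^2]\Big)^{1/2}\le CB^{3/2}\tau.
\end{equation*}
By \eqref{eq:poincare}, $\var(F)\le CB^{7/4}=o(a_n^2)$. Together with \eqref{eq:remove}, this proves \eqref{eq:first}.

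\emph{Summation.} From \eqref{eq:third}, \eqref{eq:first}, and $e_j=O(a_n)$,
\begin{equation*}
\E[\bar\Delta_j^2]\le\big(\E|\bar\Delta_j|\;\E|\bar\Delta_j|^3\big)^{1/2}=o(a_n)\,e_j.
\end{equation*}
By \eqref{eq:Et}, $\PP(\mathcal E_B)\to1$. Given $\mathcal E_B$, the noise vectors on nonadjacent blocks are independent. The sum in \eqref{eq:additive} thus has conditional variance at most $6\sum_j\E[\bar\Delta_j^2]=o(a_n^2)$. Since $\E[\bar\Delta_j]=0$, the bound \eqref{eq:third} shows that its conditional mean has absolute value at most $C\,\PP(\mathcal E_B^{\rm c})^{1/2}\sum_je_j=o(a_n)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound for $1<\alpha<2$]
Suppose that, along a subsequence, there are covert codes with vanishing error probability and $\ln M\ge rca_n$. We construct $\Xi$ satisfying \eqref{eq:Lambda}.

\emph{Step 1: the input has energy $O_P(a_n)$.} Let $t=\kappa a_n$ with $\kappa$ large. We have $\partial_b\|Z^n\|^2=2\langle Z^n,v_b\rangle+\|v_b\|^2$, whose second moment, averaged over the waveform, is at most $C|I_b\cap[n]|^2$. By \eqref{eq:poincare} and \eqref{eq:count},
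\begin{equation*}
\var\big(\|Z^n\|^2\,\big|\,\mathcal E_t\big)\le Cn(1+m(t))=O(a_n^2).
\end{equation*}
By \eqref{eq:Et}, $\|Z^n\|^2$ is within $O_P(a_n)$ of its median. By \eqref{eq:event}, $\|Y^n\|^2$ is within $O_P(a_n)$ of the same number. Hence
\begin{equation}\label{eq:energy}
\|X^n\|^2+2\langle X^n,Z^n\rangle=O_P(a_n).
\end{equation}
For fixed $x$, the bound $\langle x,v_b\rangle^2\le\|x_{I_b}\|^2\|v_b\|^2$ gives $\E[\langle x,Z^n\rangle^2|\mathcal E_t]\le(1+Cm(t))\|x\|^2$, and $m(t)=O(a_n^2/n)=o(a_n)$. Since $X^n$ is independent of the noise, $|\langle X^n,Z^n\rangle|\le o_P(\sqrt{a_n})\|X^n\|$. So \eqref{eq:energy} implies $\|X^n\|^2=O_P(a_n)$. In particular, \eqref{eq:additive} holds with $X^n$ in place of $x$.

\emph{Step 2: reliability.} Let $U(y)=\sum_j\imath(y_{(j)})$, so that $e^{-U}$ is a probability density. Karamata's theorem gives $\rho(2B)=O(B^2\PP\{T>B\})$. By \eqref{eq:llr}, the chain rule, and Lemma~\ref{lem:dep},
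\begin{equation}\label{eq:blocks}
\E|U(Z^n)-\imath_n(Z^n)|\le2+\frac nB\rho(2B)=2+O\Big(\frac{B\,\PP\{T>B\}}{\PP\{T>a_n\}}\Big)=o(a_n).
\end{equation}
The last step uses Potter's bounds \cite{bgt}, $\alpha>1$, and $B/a_n\to\infty$. Lemma~\ref{lem:additive}, \eqref{eq:blocks}, and Lemma~\ref{lem:vh} with $\gamma=\sqrt{a_n}$ now give
\begin{equation}\label{eq:mass}
\sum_jd_j(X^n)=U(Y^n)-\imath_n(Z^n)+o_P(a_n)\ge rca_n-o_P(a_n).
\end{equation}

\emph{Step 3: the limit seen by the eavesdropper.} Let $A_n$ be the random measure on $[0,1]$ with mass $d_j(X^n)/(ca_n)$ at $(\max J_j)/n$. It is independent of the noise, and its total mass is tight by Step~1. Along a further subsequence it converges in law to a finite random measure $A$. By \eqref{eq:mass}, $A([0,1])\ge r$ almost surely. Take $A$ independent of $S$ and put $S'(t)=S(t)+A([0,t])$.

Only countably many $t$ satisfy $\PP\{A(\{t\})>0\}>0$. Let $\mathcal T$ consist of $1$ and a countable dense subset of $(0,1)$ that avoids them. For $t\in\mathcal T$ define
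\begin{equation*}
U_t(y)=\sum_{j:\ \max J_j\le nt}\imath(y_{(j)}).
\end{equation*}
These blocks form an interval $[n_t]$ with $n_t=nt+o(n)$. The bound \eqref{eq:blocks} holds on this interval too, so Lemma~\ref{lem:linear} gives $U_t(Z^n)=b_{n_t}+c\,\Sigma(\Pi_{n_t})+o_P(a_n)$. By Lemma~\ref{lem:additive},
\begin{equation*}
U_t(Y^n)=U_t(Z^n)+ca_nA_n([0,t])+o_P(a_n).
\end{equation*}
Subtract $b_{n_t}+cn_t\lambda\E[T]$ from $U_t$ and divide by $ca_n$. By \eqref{eq:stable}, for finitely many $t\in\mathcal T$ these statistics converge jointly to $S(t)$ at $Z^n$ and to $S'(t)$ at $Y^n$. Data processing and lower semicontinuity bound the divergence between the limits by $\delta$. Letting the finite set increase to $\mathcal T$ yields
\begin{equation}\label{eq:paths}
\D\big((S'(t))_{t\in\mathcal T}\,\big\|\,(S(t))_{t\in\mathcal T}\big)\le\delta.
\end{equation}

\emph{Step 4: the added process consists of jumps.} Both paths are right-continuous and so are determined by their values on $\mathcal T$. By \eqref{eq:paths}, every almost sure property of $S$ also holds for $S'$. In particular $S'(0)=0$, so $A(\{0\})=0$.

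Let $\Xi$ be the configuration of the sizes of the atoms of $A$. By independence, $S$ almost surely does not jump at any atom of $A$. The jump sizes of $S'$ therefore form $\Pi+\Xi$, and \eqref{eq:paths} gives $\D(\Pi+\Xi\|\Pi)\le\delta$. Finally, the identity $S(1)=\Gamma(\Pi)$ is an almost sure property of the path $S$, so
\begin{equation*}
S(1)+A([0,1])=S'(1)=\Gamma(\Pi+\Xi)=S(1)+\Sigma(\Xi).
\end{equation*}
Thus $\Sigma(\Xi)=A([0,1])\ge r$ almost surely, and $r\le\Lambda_\alpha(\delta)$.
\end{IEEEproof}

\subsection{A matching lower bound}
For $\alpha=2$, choose $t_n=o(a_n)$ with $m(t_n)\sim m(a_n)$, which is possible by slow variation. Lemma~\ref{lem:poisson} then gives the lower bound $c\sqrt{2\delta}$.

For $1<\alpha<2$ we use a discretization. Let $\Sigma(\Xi)\ge r>0$ almost surely, and let $0<\eta<1$. Put $x_j=jr/k$, and define the cells $\mathcal C_j=(x_j,x_{j+1}]$ for $1\le j<k$ and $\mathcal C_k=(r,\infty)$. Let $N_j$ count the points of $\Xi$ in $\mathcal C_j$. By Fatou's lemma, $\varliminf_k\sum_jx_jN_j\ge\sum_{x\in\Xi}\min\{x,r\}\ge r$. So for some $k$ and all large $q$,
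\begin{equation}\label{eq:discrete}
\PP\Big\{\sum_jx_jN_j\ge(1-\eta)r,\ \ \sum_jN_j\le q\Big\}\ge1-\eta.
\end{equation}
Also, suppose $Q$ has independent Poisson entries with means $p_j>0$, and $N$ is any independent vector of counts. The likelihood ratio of $Q+N$ with respect to $Q$ is
\begin{equation}\label{eq:ratio}
R(y)=\E\prod_{j=1}^k\frac{y_j(y_j-1)\cdots(y_j-N_j+1)}{p_j^{N_j}}.
\end{equation}
If $N$ is bounded, $R$ is a polynomial whose coefficients are continuous in $p$, so $\D(Q+N\|Q)$ is continuous in $p$.

\begin{IEEEproof}[Proof of the lower bound for $1<\alpha<2$]
Let $\Xi$ satisfy \eqref{eq:Lambda} with $r>0$, fix $\eta<\epsilon/2$, and discretize as above. With $p_j=\nu(\mathcal C_j)$, data processing gives $\D(Q+N\|Q)\le\delta$.

Replace $N$ by zero when $\sum_jN_j>q$. The new likelihood ratio is at most $R+1$ and tends to $R$ as $q\to\infty$. By dominated convergence, the new divergence is less than $\delta/(1-\eta)$ for large $q$. Then also replace $N$ by zero on an independent event of probability $\eta$. We obtain a bounded vector $\tilde N$ with $\D(Q+\tilde N\|Q)<\delta$, by convexity, and with $\sum_jx_j\tilde N_j\ge(1-\eta)r$ with probability at least $1-2\eta$.

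Let $\Xi_n$ contain, for each $j$, $\tilde N_j$ independent copies of $T$ conditioned on $T\in a_n\mathcal C_j$. The configurations $\Pi_n$ and $\Pi_n+\Xi_n$ are generated from their cell counts by the same kernel, and $n\lambda\PP\{T\in a_n\mathcal C_j\}\to p_j$. By continuity, $\D(\Pi_n+\Xi_n\|\Pi_n)<\delta$ for large $n$. There are at most $q$ points in $\Xi_n$, all exceeding $x_1a_n$, and $\max\Xi_n=O_P(a_n)=o_P(n)$. Lemma~\ref{lem:code} gives $\varliminf K_n(\delta,\epsilon)/a_n\ge c(1-\eta)r$. Let $\eta\downarrow0$ and take the supremum over $r$. This completes the proof of Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}
For $1<\alpha<2$, the standard deviation of $\imath_n(Z^n)$, which is the natural analogue of the bound in \cite{blw2}, has the wrong order. The number of bursts covering all of $[n]$ is Poisson with mean $p_n=\lambda\E[(T-n+1)^+]=n^{1-\alpha+o(1)}$. Given that there is exactly one, the noise is within total variation distance $p_n$ of $Z^n+\xi^n$. By \eqref{eq:llr} and \eqref{eq:smb}, $\imath_n$ is then at least $nh'-o_P(n)$. So $\var(\imath_n(Z^n))\ge(c^2-o(1))n^2p_n=n^{3-\alpha+o(1)}$, whereas $(3-\alpha)/2>1/\alpha$.
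\end{remark}

\subsection{The scaling constant}
\begin{theorem}\label{thm:constant}
For $1<\alpha<2$ and $\delta>0$, we have $(e^\delta-1)^{1/\alpha}\le\Lambda_\alpha(\delta)<\infty$. Moreover,
\begin{equation}
\Lambda_\alpha(\delta)\sim\Big(\frac{4\delta}{2-\alpha}\Big)^{1/\alpha}\quad(\delta\downarrow0),\qquad\quad\Lambda_\alpha(\delta)\sim e^{\delta/\alpha}\quad(\delta\to\infty).
\end{equation}
\end{theorem}

The proof uses the two-parameter Poisson-Dirichlet distribution \cite{pitmanyor}. For $0<a<1$ and $\theta>-a$, $\mathrm{PD}(a,\theta)$ is a random configuration with sum $1$, from which a point picked with probability equal to its size has the $\mathrm{Beta}(1-a,\theta+a)$ law. In particular, $\mathrm{PD}(\alpha-1,2-\alpha)$ has intensity $(2-\alpha)x^{-\alpha}\dd x$ on $(0,1)$.

\begin{IEEEproof}
Let $D^*(r)$ be the infimum of $\D(\Pi+\Xi\|\Pi)$ over all $\Xi$ independent of $\Pi$ with $\Sigma(\Xi)\ge r$ almost surely. Since $D^*$ is nondecreasing, it suffices to prove that
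\begin{equation}\label{eq:Dstar}
D^*(r)\le\ln(1+r^\alpha),\qquad D^*(r)\ge\alpha\ln r-o(1)\ \ (r\to\infty),\qquad D^*(r)\sim\tfrac12wr^\alpha\ \ (r\downarrow0),
\end{equation}
where $w=(2-\alpha)/2$.

The first bound follows from \eqref{eq:plusone} by taking for $\Xi$ one point drawn from $\nu$ conditioned on $(r,\infty)$. For the second, apply \eqref{eq:event} to $\{\Gamma\ge r-\sqrt r\}$. Under $\Pi$ this event has probability $\PP\{S(1)\ge r-\sqrt r\}\sim r^{-\alpha}$, by the tail asymptotics of the stable law. Under $\Pi+\Xi$ its probability is at least $\PP\{S(1)\ge-\sqrt r\}=1-O(r^{-1/2})$.

For small $r$, let $\varphi(x)=\min\{x/r,1\}$. Then $\int\varphi^2\dd\nu=1/(wr^\alpha)$ and $\sum_{x\in\Xi}\varphi(x)\ge1$. Apply the Donsker-Varadhan inequality to the sum of $\theta\varphi(x)$ over the points $x>1/k$, with $\theta>0$, and let $k\to\infty$. The exponential formula for Poisson processes gives
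\begin{equation*}
D^*(r)\ge\theta-\int(e^{\theta\varphi}-1-\theta\varphi)\,\dd\nu\ge\theta-\frac{\theta^2e^\theta}{2wr^\alpha}.
\end{equation*}
Taking $\theta=wr^\alpha$ yields $D^*(r)\ge(1-o(1))wr^\alpha/2$.

For the reverse inequality, let $\Xi^*$ be $\mathrm{PD}(\alpha-1,2-\alpha)$ with probability $\alpha/2$, and otherwise a single point drawn from $\nu$ on $(1,\infty)$. Then $\Sigma(\Xi^*)\ge1$, and $\Xi^*$ has intensity $w\min\{x,1\}\nu(\dd x)$. Discretize it with $r=1$. When the event in \eqref{eq:discrete} fails, replace $N$ by $(0,\dots,0,1)$. Now $N$ is bounded and $\sum_jx_jN_j\ge1-\eta$ always. Since $\int(w\min\{x,1\})^2\nu(\dd x)=w$ and $\nu(\mathcal C_k)=1$, the Cauchy-Schwarz and triangle inequalities give
\begin{equation}\label{eq:chi}
\sum_j\frac{(\E N_j)^2}{\nu(\mathcal C_j)}\le(\sqrt w+\eta)^2.
\end{equation}
For $s>0$, let $\Xi$ have $N_j$ independent points drawn from $\nu$ conditioned on $s\,\mathcal C_j$. Then $\Sigma(\Xi)\ge(1-\eta)s$, and $\D(\Pi+\Xi\|\Pi)=\E[R(Q)\ln R(Q)]$ with $p_j=s^{-\alpha}\nu(\mathcal C_j)$. Expanding the products in \eqref{eq:ratio} as $s\downarrow0$ gives
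\begin{equation*}
R(Q)-1=\sum_j\E[N_j]\frac{Q_j-p_j}{p_j}+O(s^\alpha)\qquad\text{in }L^3,
\end{equation*}
where the sum is $O(s^{\alpha/2})$ in $L^3$. We have $\E[R(Q)]=1$ and $(1+u)\ln(1+u)\le u+u^2/2+|u|^3$ for $u\ge-1$. By \eqref{eq:chi},
\begin{equation*}
D^*((1-\eta)s)\le\tfrac12s^\alpha\big((\sqrt w+\eta)^2+o(1)\big).
\end{equation*}
Letting $\eta\downarrow0$ completes the proof of \eqref{eq:Dstar}.
\end{IEEEproof}

\section{Future Work}\label{sec:future}
We have no closed form for $\Lambda_\alpha(\delta)$ when $\alpha<2$, and for durations of finite variance we have determined the order of $K_n$ but not the value of $L$. The dominant term for tail index $\alpha=1$ is also open. It would be of interest to find the shortest key that achieves Theorem~\ref{thm:main}, and to treat a receiver and an eavesdropper that are exposed to different bursts.

\end{document}
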